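# The Communication Cost of Flexible Aggregation over Additive Shares

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Bucketization protocol of Anderson et al. computes differentially private histograms of $C$ additively shared $\ell$-bit reports. It moves whole reports between the servers, even when a query reads few of their bits. We show that this is sometimes unavoidable. There is a two-layer count that takes $O(\log \ell)$ bits per report without privacy, yet a shareholder whose view is $(\epsilon,\delta)$-private must send $(1-o(1))\ell C$ bits. This holds for constant $\epsilon$, $\delta=o(1)$, and root-mean-square error $o(\sqrt C)$. It covers information-theoretic and random-oracle protocols with any number of helpers and any input-independent correlated randomness. It is one case of a rate–distortion bound for all histogram queries.

We give matching protocols for three semi-honest servers with pairwise shared randomness. If also $\log(1/\delta)=o(C)$, every fixed query has optimal communication $(2r+o(1))C$, where $r$ is its Fourier dimension. For large $C$, an entire adaptive session of $o(\sqrt\mu)$ layers over $\mu$ equal-width attributes takes $(2+o(1))\ell C$ bits.

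## 1 INTRODUCTION

**Aggregation over Additive Shares.** In the system of Anderson et al. [1], each client splits a report into two additive shares and gives one to each of two servers. With the help of a third server, they append dummy reports, shuffle, and open one attribute. An analyst can then subdivide any resulting bucket by another attribute of her choice.

**The Price of Flexibility.** Each shuffle sends two vectors of whole reports, so it costs $2\ell$ bits per surviving report in every layer. This looks wasteful when a report has hundreds of bits and only a few are ever opened. The task also leaves room for savings: the output may be noisy, and the servers may learn differentially private information along the way. We ask how far the communication can be reduced.

### 1.1 Our Model

*1.1.1 Parties and trust assumptions.* Servers $\mathcal S_1$ and $\mathcal S_2$ hold the shares, and a Reporting Origin $\mathcal R$ produces the output. Our lower bounds allow any number of further parties, including a trusted dealer and ideal functionalities. Bits passed to any of them count as sent. To bound what $\mathcal S_1$ sends, we assume privacy only against a semi-honest $\mathcal S_1$.

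Our protocols use one helper $\mathcal S_3$ and pairwise shared randomness, as in [1]. They protect against one semi-honest server colluding with $\mathcal R$. We do not claim malicious security for them.

*1.1.2 Data reports.* Reports are shared with uniformly random XOR shares, delivered over private channels. The lower bounds concern this format. They do not cover shares compressed to seeds, one-hot encodings, or protocols that compute on encrypted copies of the shares.

*1.1.3 Flexible aggregation.* Our running example is the *selector*. A report $(j,z)$ names the campaign $j$ that was shown, out of $m=2^k$ campaigns, and has one purchase bit for each campaign's product. Thus $\ell=k+m$. The analyst partitions by $j$, subdivides bucket $j$ by $z_j$, and adds up the purchases. In other words, she counts the reports with $z_j=1$.

Without privacy, $2k+1$ bits per report suffice. The servers exchange their shares of $j$, and one sends its share of $z_j$.

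### 1.2 Our Results

In this overview $\epsilon$ is constant, $\delta=o(1)$, and the root-mean-square Euclidean error of the histogram is $o(\sqrt C)$.

*1.2.1 Whole shares must be sent.* For the selector, **each shareholder must send $(1-o(1))\ell C$ bits**, however many it receives (Corollary 4). The $o(1)$ term does not depend on $\ell$. Privacy of the servers' views therefore raises the cost per report exponentially, even though the output is one noisy count.

*1.2.2 A bound for every query.* Theorem 1 bounds the communication by a rate–distortion function of the query, with explicit constants. Theorem 2 extends this to the random oracle model. For fixed queries and no oracle, Theorem 5 adds a strong converse: if the output is also private, a protocol that always stays a constant fraction below the bound almost never succeeds.

*1.2.3 Complexity.* The leading constants are tight in the cases of Table 1. We also show that reports need not be moved again in each layer (Theorem 7). For $\mu$ equal-width attributes, $o(\sqrt\mu)$ layers, and large $C$, **an entire session costs asymptotically as much as one shuffle in [1]**.

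| Query | Without privacy | Our lower bound | Our protocol |
|---|---|---|---|
| Fixed, of Fourier dimension $r$ | at most $r$ | $2r$ | $2r$ |
| Full histogram | at most $\ell$ | $2\ell$ | $2\ell$ |
| Selector | at most $2\log\ell+1$ | $2\ell$ | $2\ell$ |

Table 1: Total bits per report, up to factors $1\pm o(1)$, in the parameter ranges of Corollary 8.

### 1.3 Our Techniques

*1.3.1 Strawman 1: Communication complexity.* The Gap-Hamming bound [4] shows that accurately counting XOR-shared bits takes $\Omega(C)$ communication. No argument that ignores privacy can give more than $O(C\log\ell)$ for the selector.

*1.3.2 Strawman 2: Private information retrieval.* On one report, the selector resembles single-server PIR, where the server must send its whole database [5]. However, a noisy count need not be correct on any particular report. Moreover, differential privacy lets the server learn something about every index.

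*1.3.3 Final argument: A Gaussian observation.* Take uniformly random data, and let $X$ and $Y$ be the two share vectors. They are independent given the transcript of $\mathcal S_1$.

From the conditional distribution of $Y$ we build a quadratic form, which measures how much the answer changes when $X$ is replaced. Accuracy says that the remaining uncertainty about $X$ is small in this form. Privacy says that the form dominates the contribution of each single report.

Now imagine observing $X$ through Gaussian noise adapted to this form. By accuracy, the observation adds little information to the transcript. By privacy, it nearly determines the relevant part of each share. Most of that information must therefore have been sent already.

### 1.4 Related Work

The closest lower bounds concern secure computation with correlated randomness. Damgård, Larsen, and Nielsen [6] prove linear bounds for statistically secure protocols. Hoover, Persiano, and Yeo [17] extend them to the random oracle model through a bound for single-server PIR. These results assume exact outputs and simulation-based security. Ours assumes only an approximate aggregate and a differentially private view, and it determines the leading constant. We handle the oracle with the eavesdropper of Barak and Mahmoody [3], following [17] and the work of Haitner, Omri, and Zarosim [15] on differential privacy.

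McGregor et al. [19] show that two parties cannot estimate Hamming distance with error much below $\sqrt C$ when both views are information-theoretically private; see also [14]. We use their starting point, conditional independence given the transcript. A helper removes that impossibility, and our question is what accuracy then costs. Mazloom and Gordon [18] use differentially private leakage to speed up secure computation. Our bounds limit such savings for these queries. Epasto, Lyu, and Manurangsi [10] show that privacy can similarly force large memory in streaming.

Fourier dimension is known to equal the deterministic one-way complexity of an XOR function [21], and the selector is the standard addressing function. Quadratic forms derived from privacy appear in [8], and auxiliary Gaussian observations in [9]. Our protocols combine standard tools: masked messages to a referee [12], replicated sharing [2, 20], the square layout of PIR [5], and the dummies of [1, 18].

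## 2 PRELIMINARIES

### 2.1 Notation

Let $G=\mathbb F_2^\ell$. Every element is a valid report; the dummy symbol of [1] can be represented by separate flag bits. A dataset is $D=(d_1,\dots,d_C)\in G^C$. A *query* is a map $f:G\to[B]$, and its histogram is
$$F(D)=\sum_i e_{f(d_i)}\in\mathbb R^B,$$
where $e_j$ is the $j$-th unit vector. We write $\log$ for the binary logarithm and $h_2$ for binary entropy.

For uniform $U\in G$, define
$$\rho(h)=\Pr[f(U+h)\ne f(U)],\qquad \mathrm{rate}_f(t)=\ell-\max\{H(N):\mathbb E\,\rho(N)\le t\},$$
where $N$ ranges over random elements of $G$. The function $\mathrm{rate}_f$ is nonincreasing.

The set $K=\{h:\rho(h)=0\}$ is a subspace. Its codimension $r$ is the *Fourier dimension* of $f$, the least number of parities that determine $f$. For nonconstant $f$, put $\rho_*=\min_{h\notin K}\rho(h)$.

*2.1.1 Example.* The full histogram has $r=\ell$ and $\rho_*=1$. For the selector $f(j,z)=z_j$, write $h=(h',h'')$. If $h'\ne0$, two different uniform bits are compared, so $\rho(h)=1/2$. Otherwise $\rho(h)=|h''|/m$, where $|\cdot|$ is Hamming weight. Hence $r=\ell$ and
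$$\rho(h)\ge |h|/(2\ell). \tag{1}$$

### 2.2 Secret Sharing

Server $\mathcal S_1$ receives a uniform $X\in G^C$, and $\mathcal S_2$ receives $Y=D-X$. No other party has an input. Correlated randomness is distributed by one of these other parties.

Random tapes and transcripts take finitely many values. A server sends a message when prompted, and messages are self-delimiting, so silence and timing carry no information.

Let $b_1$ be the maximum over $D$ of the expected number of bits sent by $\mathcal S_1$. A protocol has *error* $\alpha>0$ if its output $Z$ satisfies $\mathbb E\|Z-F(D)\|_2^2\le\alpha^2$ for every $D$.

### 2.3 Differential Privacy

A party's view consists of its input, its randomness, and its messages. The view is *$(\epsilon,\delta)$-private* if, for all $D,D'$ differing in one report and every event $E$,
$$\Pr[\mathsf{View}(D)\in E]\le e^\epsilon\Pr[\mathsf{View}(D')\in E]+\delta .$$

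We compare with [1] at positive $\epsilon$. The guarantee $(0,2^{-40})$ stated there cannot hold for accurate histograms at its dataset sizes, since it would put the outputs on any two datasets within statistical distance $2^{-40}C$.

## 3 COMMUNICATION LOWER BOUNDS

Every statement about $\mathcal S_1$ in this section holds symmetrically for $\mathcal S_2$.

### 3.1 General Queries

**Theorem 1.** *Suppose a protocol for $f$ has error $\alpha$ and the view of $\mathcal S_1$ is $(\epsilon,\delta)$-private. Put $\tau=e^\epsilon\alpha^2/C+2\delta$. For every $\theta\in(0,1)$,*
$$b_1\ \ge\ (1-\theta)\,C\cdot\mathrm{rate}_f(\tau/\theta).$$

**Theorem 2.** *There is a polynomial $P$ with the following property. Suppose the parties make at most $q$ queries in total to a random oracle. Suppose the privacy inequality holds for all distinguishers that receive the view of $\mathcal S_1$, have unbounded time, and make at most $P(q,C)$ oracle queries. Then Theorem 1 holds with $\alpha^2+1$ in place of $\alpha^2$.*

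The proofs are in Appendices A and B.

**Corollary 3.** *In either model, if $f$ is nonconstant and $\tau=o(\rho_*)$, then $b_1\ge(1-o(1))rC$.*

*Proof.* Take $\theta=\sqrt{\tau/\rho_*}$, which is eventually at most $1/2$. If $\mathbb E\rho(N)\le\tau/\theta$, then $\Pr[N\notin K]\le\theta$. Hence $H(N)\le(\ell-r)+h_2(\theta)+\theta r$, and $\mathrm{rate}_f(\tau/\theta)\ge(1-\theta)r-h_2(\theta)$. □

### 3.2 Two-Layer Queries

**Corollary 4.** *In either model, for the selector and $4\tau\le\theta<1$,*
$$b_1\ \ge\ (1-\theta)\bigl(1-h_2(2\tau/\theta)\bigr)\,\ell C .$$
*In particular, $\tau=o(1)$ implies $b_1\ge(1-o(1))\ell C$, uniformly in $\ell$.*

*Proof.* Let $\mathbb E\rho(N)\le t\le1/4$. By (1), $\mathbb E|N|\le2t\ell$. Subadditivity and concavity of entropy give $H(N)\le\ell h_2(2t)$. Apply this with $t=\tau/\theta$. For the last claim take $\theta=\sqrt\tau$. □

*3.2.1 Example.* Take $C=10^7$, as in the experiments of [1], with $\epsilon=1$ and $\delta=2^{-40}$. Suppose the count has root-mean-square error 10. The two-bucket histogram then has $\alpha^2=200$, so $\tau<5.5\cdot10^{-5}$ in both models. Choosing $\theta=0.03$ gives $b_1>0.93\,\ell C$.

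With 512 campaigns, **each shareholder must send more than 484 bits per 521-bit report**. Without privacy, 19 bits in total suffice.

### 3.3 Accuracy with Small Probability

For fixed queries, the bound does not depend on measuring error in mean square. Appendix C proves the following.

**Theorem 5.** *Fix a nonconstant $f$, $\epsilon$, and $\eta>0$, and let $\delta=o(1)$ and $\alpha=o(\sqrt C)$. Consider a protocol without an oracle in which $\mathcal S_1$ never sends more than $(r-\eta)C$ bits, and its view together with $Z$ is $(\epsilon,\delta)$-private. For uniform $D$, $\Pr[\|Z-F(D)\|_2\le\alpha]\to0$ as $C\to\infty$.*

## 4 SUBROUTINES

### 4.1 Counting Shared Labels

Our noise distribution assigns probability proportional to $e^{-\epsilon_0|n|}$ to each integer $n\in[-M,M]$.

**Protocol $\Pi_{\mathsf{Count}}$.** Servers $\mathcal S_1,\mathcal S_2$ hold XOR shares of $C$ labels of $\log B$ bits each.

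1. From their common randomness, they draw independent noise $n_j$ for every label $j$ and append $M+n_j$ rows with shares $(j,0)$.
2. They draw a common uniform permutation $\pi$ and a common uniform mask vector. Each permutes its shares by $\pi$, adds the mask, and sends the result to $\mathcal S_3$.
3. Server $\mathcal S_3$ adds the two vectors and counts the labels. It subtracts $M$ from each count, adds its own independent noise $n'_j$, and sends the results to $\mathcal R$.

The cost is at most $2(C+2BM)\log B+O(B\log(C+M))$ bits.

### 4.2 Oblivious Attribute Selection

A *replicated sharing* writes a value as the XOR of three summands, one known to each pair of servers. Let $R_{13}$ and $R_{23}$ be fresh masks known to the indicated pairs. To convert shares $(x,y)$, server $\mathcal S_1$ sends $x+R_{13}$ to $\mathcal S_2$, and $\mathcal S_2$ sends $y+R_{23}$ to $\mathcal S_1$. Both now know the third summand $x+y+R_{13}+R_{23}$. Converting back is local.

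An inner product of replicated bit vectors costs three bits, whatever their length [2, 20]. Every product of two summands is known to some server, so the servers locally obtain a three-way XOR sharing of the result. Each masks its piece with the two fresh bits it shares with the other servers and sends it to the next server. The masks cancel.

**Protocol $\Pi_{\mathsf{Select}}$.** The inputs are a replicated report, with $\mu$ attributes of at most $w$ bits, and a replicated attribute index.

1. Pad the attributes with zeros and arrange them in an $L\times L$ array, where $L\le2\sqrt\mu$ is a power of two.
2. Compute one-hot vectors for the row and column of the index, using $O(L)$ AND gates.
3. Extract the row with $Lw$ inner products, and then the attribute with $w$ more.

The cost is $O(w\sqrt\mu)$ bits.

## 5 MATCHING PROTOCOLS

### 5.1 A Single Query

The servers locally compute shares of $r$ parities that determine $f$ and run $\Pi_{\mathsf{Count}}$ on these labels. Then $\mathcal R$ adds the counts belonging to each bucket.

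**Theorem 6.** *For $\epsilon>0$ and $\delta\in(0,1)$, set $\epsilon_0=\epsilon/2$ and $M=\lceil\ln(2/\delta)/\epsilon_0\rceil$. For nonconstant $f$, the protocol sends $2rC+O(2^r(rM+\log C))$ bits and has $\alpha^2\le16\cdot2^r/\epsilon^2$. The joint view of $\mathcal R$ and any one semi-honest server is $(\epsilon,\delta)$-private.*

### 5.2 Layered Aggregation

In a *session*, every report carries a label of $\log B\ge w$ bits, initially zero. In each of $\lambda$ layers the analyst announces two tables, $\mathsf{cell}$ and $\mathsf{attr}$, which may depend on earlier outputs. A report $d$ with label $u$ gets the new label $(\mathsf{cell}(u),d[\mathsf{attr}(u)])$, where $\mathsf{cell}(u)$ has $\log B-w$ bits. A noisy histogram of the new labels is released. To prune, the analyst maps all discarded buckets to one cell.

The servers first convert all reports to replicated form. At the start of each layer, $\mathcal S_1$ and $\mathcal S_2$ hold shares of each report's two table entries, which are public in the first layer. They proceed as follows.

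1. Convert the attribute indices to replicated form and run $\Pi_{\mathsf{Select}}$ on every report.
2. Run $\Pi_{\mathsf{Count}}$ on the new labels.
3. When the next tables arrive, $\mathcal S_3$ looks up the entries for each row of the permuted list. It masks them with fresh randomness shared with $\mathcal S_1$ and sends them to $\mathcal S_2$. Servers $\mathcal S_1$ and $\mathcal S_2$ undo $\pi$ and drop the dummy rows.

**Theorem 7.** *For $\epsilon>0$ and $\delta\in(0,1)$, set $\epsilon_0=\epsilon/(2\lambda)$ and $M=\lceil\ln(2\lambda/\delta)/\epsilon_0\rceil$. The session sends*
$$2\ell C+O\bigl(\lambda C(w\sqrt\mu+\log B)+\lambda BM\log(B\mu C)\bigr)$$
*bits. Each count is unbiased with variance at most $16\lambda^2/\epsilon^2$. The joint view of $\mathcal R$ and any one semi-honest server is $(\epsilon,\delta)$-private.*

Appendix D proves both theorems. Labels of $\lambda w$ bits always suffice. Thus, if $\ell=\mu w$ and $\lambda=o(\sqrt\mu)$, the cost is $(2+o(1))\ell C$ for sufficiently large $C$.

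### 5.3 Optimality

**Corollary 8.** *Fix $\epsilon>0$ and let $\delta=o(1)$. Consider protocols with pairwise shared randomness and error $o(\sqrt C)$ in which each server's view is $(\epsilon,\delta)$-private. Their optimal total communication is $(2\pm o(1))rC$ in both of the following cases:*

1. *$\rho_*=\Omega(1)$ and $2^r\log(C/\delta)=o(C)$.*
2. *$f$ is the selector, $\ell\to\infty$, and $\ell\log C\log(1/\delta)=o(C)$.*

*Proof.* Apply Corollary 3 or 4 to both shareholders. Both bounds are proved for uniform $D$, so they add. In the first case Theorem 6 matches them. In the second, use Theorem 7 with $\lambda=2$, $\mu=m+1$, $w=k$, and $B=m^2$. Adding the $m$ buckets $(j,1)$ gives $\alpha^2=O(\ell)=o(C)$. □

The condition on the error is sharp. For a constant $c\le1/2$, the servers can discard each report with probability $c$ and rescale. This saves a $c$ fraction of the communication and adds $O(cC)$ to the squared error.

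## 6 CONCLUSIONS

For XOR-shared reports, the factor $\ell$ in the communication of Bucketization is necessary in the worst case, both information-theoretically and with a random oracle. So is the factor 2 of its shuffle. Against semi-honest servers, paying this cost again in every layer is unnecessary. We leave open whether the same leading constant is achievable against a malicious server.

## A PROOF OF THE LOWER BOUND

### A.1 An Information Inequality

Write $h^{(i)}\in G^C$ for the vector with $h$ in position $i$ and zeros elsewhere.

**Lemma 9.** *Let $X,Y\in G^C$, $Z\in\mathbb R^B$, and $V$ be finitely valued random variables, with $X$ uniform. Suppose that:*

*(a) $X$ is independent of $(Y,Z)$ given $V$;*

*(b) $\Pr[(Y+h^{(i)},V)\in E]\le e^\epsilon\Pr[(Y,V)\in E]+\delta$ for all $i,h,E$;*

*(c) $\mathbb E\|Z-F(X+Y)\|_2^2\le\alpha^2$.*

*Then $I(X;V)\ge(1-\theta)C\cdot\mathrm{rate}_f(\tau/\theta)$, with $\tau$ and $\theta$ as in Theorem 1.*

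*Proof.* In this proof, information and $\mathrm{rate}_f$ are measured in nats. The variance of a random vector means its expected squared distance from its mean.

Let $\mathcal H$ be the Euclidean space of functions $g:G\to\mathbb R^B$ with $\sum_a g(a)=0$, under the norm
$$\|g\|^2=|G|^{-1}\sum_a\|g(a)\|_2^2.$$
For $u\in G$, define $\Phi(u)\in\mathcal H$ by $\Phi(u)(a)=e_{f(u+a)}-\mathbb E\,e_{f(U)}$. Then
$$\|\Phi(u)-\Phi(u')\|^2=2\rho(u-u'). \tag{2}$$
For $x\in G^C$, put $\Phi(x)=(\Phi(x_1),\dots,\Phi(x_C))\in\mathcal H^C$.

**Step 1: Privacy gives a dominating quadratic form.** Define the random quantities
$$p_i(a)=\Pr[Y_i=a\mid Y_{-i},V],\qquad \nu_i(a)=\max\{0,\ |G|^{-1}-e^\epsilon p_i(a)\}.$$
Average (b) over uniform $h$. The left side becomes the probability of $E$ under the mass function $\Pr[Y_{-i}=y_{-i},V=v]/|G|$. Take $E$ to be the set where this exceeds $e^\epsilon\Pr[Y=y,V=v]$. We obtain
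$$\mathbb E\sum_a\nu_i(a)\le\delta. \tag{3}$$

For $g=(g_1,\dots,g_C)\in\mathcal H^C$, write $\bar g_i=\sum_a p_i(a)g_i(a)$. For each $v$ in the support of $V$, define
$$Q'_v(g)=\sum_i\mathbb E\Big[\sum_a\nu_i(a)\|g_i(a)-\bar g_i\|_2^2\ \Big|\ V=v\Big],$$
$$Q_v(g)=e^\epsilon\,\mathrm{Var}\Big(\sum_i g_i(Y_i)\ \Big|\ V=v\Big)+Q'_v(g).$$
Both are positive semidefinite quadratic forms.

Fix $i$. Conditioning on $Y_{-i}$ can only decrease the expected variance. Do this, and keep only the $i$-th term of $Q'_v$. Then
$$Q_v(g)\ge\mathbb E\Big[\sum_a\bigl(e^\epsilon p_i(a)+\nu_i(a)\bigr)\|g_i(a)-\bar g_i\|_2^2\ \Big|\ V=v\Big]\ge\|g_i\|^2. \tag{4}$$
The last inequality uses $e^\epsilon p_i(a)+\nu_i(a)\ge|G|^{-1}$ and $\sum_a g_i(a)=0$.

**Step 2: Accuracy bounds the form.** Let $\Psi=\Phi(X)-\mathbb E[\Phi(X)\mid V]$. We claim that
$$\mathbb E\,Q_V(\Psi)\le e^\epsilon\alpha^2+2\delta C=\tau C. \tag{5}$$

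Given $X=x$ and $V=v$, for every $y$ we have
$$\sum_i\Psi_i(y_i)=F(x+y)-\mathbb E[F(X+y)\mid V=v].$$
Bound the variance in $Q_v$ by the second moment and average over $X$ and $V$. By (a), this average equals
$$\mathbb E\big\|F(X+Y)-\mathbb E[F(X+Y)\mid V,Y,Z]\big\|_2^2 .$$
Conditional expectation predicts at least as well as $Z$, so this is at most $\alpha^2$.

Since $Q'_v$ is positive semidefinite, centering gives $\mathbb E Q'_V(\Psi)\le\mathbb E Q'_V(\Phi(X))$. For $g=\Phi(x)$, the vector $g_i(a)-\bar g_i$ is a difference of two probability vectors, so its squared norm is at most 2. By (3), $\mathbb E Q'_V(\Phi(X))\le2\delta C$. This proves (5).

**Step 3: The Gaussian observation.** Let $A_v$ be the positive semidefinite operator on $\mathcal H^C$ with $Q_v(g)=\|A_vg\|^2$. For $s>0$, set
$$W=\sqrt s\,A_V\Phi(X)+\Gamma,$$
where $\Gamma$ is an independent standard Gaussian in $\mathcal H^C$.

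Mutual information is at most the expected relative entropy to any reference distribution. Given $V$, use as reference the Gaussian with identity covariance and mean $\sqrt sA_V\mathbb E[\Phi(X)\mid V]$. By (5),
$$I(X;W\mid V)\le\tfrac s2\,\mathbb E\,Q_V(\Psi)\le s\tau C/2. \tag{6}$$

By (4), $A_v$ is invertible. Let $L_{v,i}$ be $A_v^{-1}$ followed by projection onto the $i$-th copy of $\mathcal H$. Again by (4), its operator norm is at most 1. To $L_{V,i}W$, add fresh Gaussian noise with covariance $\mathrm{Id}-L_{V,i}L_{V,i}^{\mathsf T}$. The result is
$$W_i=\sqrt s\,\Phi(X_i)+\Gamma_i,$$
where $\Gamma_i$ is a standard Gaussian in $\mathcal H$, independent of $(X,V)$. We do not need the $\Gamma_i$ to be independent of one another.

Let $J(s)=I(U;W_0)$, where $W_0=\sqrt s\,\Phi(U)+\Gamma_0$, with $U$ uniform and $\Gamma_0$ an independent standard Gaussian in $\mathcal H$. Subadditivity and data processing give
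$$H(X\mid V,W)\le\sum_iH(X_i\mid W_i)=C\bigl(\ln|G|-J(s)\bigr).$$
Hence $I(X;V,W)\ge CJ(s)$. Subtracting (6),
$$I(X;V)\ge C\bigl(J(s)-s\tau/2\bigr). \tag{7}$$

**Step 4: Choosing $s$.** Let $\mathrm{mmse}(s)=\mathbb E\|\Phi(U)-\mathbb E[\Phi(U)\mid W_0]\|^2$. For any vector input with finite second moment, the identity of Guo, Shamai, and Verdú [13] states that
$$J(s)=\tfrac12\int_0^s\mathrm{mmse}(t)\,dt.$$
The function $\mathrm{mmse}$ is nonincreasing, so $\mathrm{mmse}(s)\le2J(s)/s$.

Given $W_0$, draw $U'$ independently from the posterior distribution of $U$. By (2), $\mathbb E\rho(U-U')=\mathrm{mmse}(s)$. Also,
$$H(U\mid W_0)=H(U-U'\mid W_0,U')\le H(U-U').$$
Therefore
$$J(s)\ge\mathrm{rate}_f(\mathrm{mmse}(s))\ge\mathrm{rate}_f(2J(s)/s). \tag{8}$$

Put $\kappa=\mathrm{rate}_f(\tau/\theta)$. We may assume $\kappa>0$, and we take $s=2\theta\kappa/\tau$. If $J(s)<\kappa$, then $2J(s)/s<\tau/\theta$, and (8) gives $J(s)\ge\kappa$, a contradiction. Thus $J(s)\ge\kappa$, and (7) gives $I(X;V)\ge(1-\theta)\kappa C$. □

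### A.2 Proof of Theorem 1

Take $D$ uniform, so that $X$ and $Y$ are independent and uniform. Merge all parties other than $\mathcal S_1$ into one party, and let $V$ be its transcript with $\mathcal S_1$. This includes any correlated randomness given to $\mathcal S_1$.

The two sides have independent inputs and tapes. Consistency with a transcript is a separate condition on each side, so they remain independent given $V$. This is (a). Condition (c) is the accuracy assumption.

The pair $(X,V)$ is part of the view of $\mathcal S_1$. Apply privacy to the datasets $d-h^{(i)}$ and $d$, and average over $d$. For every event $E$,
$$\Pr[(D+h^{(i)},X,V)\in E]\le e^\epsilon\Pr[(D,X,V)\in E]+\delta .$$
The map $(d,x,v)\mapsto(d-x,v)$ now gives (b).

Let $\Omega$ consist of $Y$ and the tapes of the merged party, and let $T$ be the concatenation of the messages of $\mathcal S_1$. Then $\Omega$ is independent of $X$, and $(T,\Omega)$ determines $V$. Given $\Omega$, the possible values of $T$ form a prefix-free set. In bits,
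$$I(X;V)\le I(X;T\mid\Omega)\le H(T\mid\Omega)\le\mathbb E[\mathrm{length}(T)]\le b_1. \tag{9}$$
Lemma 9 completes the proof. □

## B RANDOM ORACLES

We use the following result of Barak and Mahmoody [3, Theorem 1.3 and Section 4.1]. Consider a two-party protocol without inputs in which each party makes at most $q$ oracle queries, and let $0<\gamma<1/10$. There is an eavesdropper who reads the transcript and makes $\mathrm{poly}(q/\gamma)$ queries, with this guarantee: with probability at least $1-\gamma$ over her view, the conditional joint distribution of the parties' views is within statistical distance $\gamma$ of a product distribution.

*Proof of Theorem 2.* Project $Z$ onto the convex set of nonnegative vectors with sum $C$. This does not increase the error, and it bounds the squared distance to any histogram by $2C^2$.

Form the two-party protocol of Appendix A.2, treating $X$ and $Y$ as parts of the random tapes. Let $V$ be the eavesdropper's view for $\gamma=1/(16C^2)$, and let $P(q,C)$ bound her queries. A distinguisher holding the view of $\mathcal S_1$ can run her. Hence $(X,V)$ is $(\epsilon,\delta)$-private, and (b) follows as before. Inequality (9) also holds, once the oracle and her coins are included in $\Omega$.

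Draw $X^*$ from the distribution of $X$ given $V$, independently of $(Y,Z)$. A distribution within $\gamma$ of some product is within $3\gamma$ of the product of its marginals. So $(X^*,Y,Z,V)$ is within $4\gamma$ of $(X,Y,Z,V)$, and
$$\mathbb E\|Z-F(X^*+Y)\|_2^2\le\alpha^2+8\gamma C^2\le\alpha^2+1 .$$
The pairs $(X^*,V)$ and $(X,V)$ have the same distribution. Apply Lemma 9 to $(X^*,Y,Z,V)$ and use (9). □

## C ACCURACY WITH SMALL PROBABILITY

We prove Theorem 5 by a reconstruction argument in the style of [7]. Use the setup of Appendix A.2, with $Z$ appended to $V$. Replace $G$ by $G/K$ and the shares by their images. Conditions (a) and (b) still hold, $|G|=2^r$, and $\rho(h)>0$ for $h\ne0$.

**Step 1: Decomposition into cubes.** Given $\Omega$, the string $T$ has at most $2^{(r-\eta)C}$ values. So $X$ can be guessed from $V$ with probability at most $2^{-\eta C}$. By Markov's inequality, except with probability $o(1)$,
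$$\max_x\Pr[X=x\mid V]\le2^{-\eta C/2}.$$

An *$n$-cube* consists of a set $S\subseteq[C]$ of size $n$, pairs $a_i^0\ne a_i^1$ for $i\in S$, and points $x(\sigma)\in G^C$ for $\sigma\in\{0,1\}^S$, such that $x(\sigma)_i=a_i^{\sigma_i}$ on $S$. By [16], a subset of $G^C$ containing no $n$-cube has at most $\sum_{j<n}\binom Cj\binom{|G|}2^j$ points. For $n=\lfloor cC\rfloor$ and a small constant $c>0$, this is at most $2^{\eta C/4}$.

Start with the distribution of $X$ given $V$. While its support contains an $n$-cube, subtract the largest possible multiple of the uniform distribution on that cube. Each step removes a support point. When the displayed bound holds, the mass left at the end is at most $2^{-\eta C/4}$.

Append to $V$ the component of this mixture from which $X$ was drawn, or $\perp$ for the remainder. This label and $X$ are jointly independent of $Y$ given the old $V$, so (a) and (b) persist. The label is $\perp$ with probability $o(1)$. Otherwise $X$ is conditionally uniform on a cube.

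**Step 2: A short list.** Fix $V$ with a cube label. For $i\in S$, let
$$\psi_i(a)=e_{f(a_i^1+a)}-e_{f(a_i^0+a)}.$$
This function has mean zero and is not identically zero, so it is nonconstant. Define the distance between $y$ and $y'$ as the number of $i\in S$ with $\psi_i(y_i)\ne\psi_i(y'_i)$.

Fix a constant $p\in(0,1)$. Put $A_y=\{\sigma:\|Z-F(x(\sigma)+y)\|_2\le\alpha\}$, and call $y$ *good* if $A_y$ has density at least $p$.

Suppose $y,y'$ agree outside $S$ and have distance greater than $p^2n$. As a function of $\sigma$,
$$F(x(\sigma)+y)-F(x(\sigma)+y')=\text{constant}+\sum_{i\in S}\sigma_i\bigl(\psi_i(y_i)-\psi_i(y'_i)\bigr).$$
Some coordinate has at least $p^2n/B$ nonzero integer coefficients. On $A_y\cap A_{y'}$, that coordinate is an integer in $[-2\alpha,2\alpha]$. A random subset sum with $t$ nonzero coefficients takes any given value with probability at most $t^{-1/2}$ [11]. So the intersection has density at most $(4\alpha+1)\sqrt{B/(p^2n)}=o(1)$.

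For each assignment outside $S$, fix a maximal list of good vectors with pairwise distances greater than $p^2n$. For large $C$, the list has at most $2/p$ members. Otherwise $\lceil2/p\rceil$ of the sets $A_y$ would have a union of density at least $2-o(1)$. By maximality, every good vector is within $p^2n$ of a member of its list.

**Step 3: Predicting one share.** For $i\in S$, predict $\psi_i(Y_i)$ from $(Y_{-i},V)$ as follows. Take the first list member whose distance from $Y$, omitting position $i$, is at most $p^2n$, and output its $\psi_i$-value. Abstain if there is none, if $i\notin S$, or if the label is $\perp$.

When $Y$ is good, all $n$ predictions are made. For any $Y$, each list member that is used lies within $p^2n+1$ of $Y$. Thus at most $(2/p)(p^2n+1)$ predictions are wrong.

Resampling $Y_i$ uniformly leaves the $i$-th prediction unchanged and makes it wrong with probability at least $1/|G|$. By (b), averaged over $h$,
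$$\Pr[\text{prediction }i\text{ is made}]\le|G|\bigl(e^\epsilon\Pr[\text{prediction }i\text{ is wrong}]+\delta\bigr).$$
Sum over $i\in[C]$ and divide by $n$ to get $\Pr[Y\text{ is good}]\le2|G|e^\epsilon p+o(1)$. The protocol therefore succeeds with probability at most $p+2|G|e^\epsilon p+o(1)$. Since $p$ was arbitrary, Theorem 5 follows. □

## D ANALYSIS OF THE PROTOCOLS

We prove Theorems 6 and 7 together, taking $\lambda=1$ for Theorem 6.

**Accuracy.** The noise is symmetric. Truncation only reduces its variance, which is therefore at most $2e^{-\epsilon_0}/(1-e^{-\epsilon_0})^2\le2/\epsilon_0^2$. Each released count has error $n_j+n'_j$, with mean zero and variance at most $4/\epsilon_0^2$. These errors are independent, so merging labels preserves the total expected squared error.

**Communication.** Theorem 6 is one call to $\Pi_{\mathsf{Count}}$ with $2^r$ labels. In Theorem 7, the initial conversion costs $2\ell C$ bits. Each layer then costs:

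- $O(Cw\sqrt\mu)$ bits for converting indices and selecting attributes;
- $O((C+BM)\log(B\mu))$ bits for opening labels and returning table entries;
- $O(B\log(B\mu(C+M)))$ bits for the tables and outputs.

Summing gives the stated bound.

**Privacy.** Shifting the noise by one changes each probability by a factor of at most $e^{\epsilon_0}$, except at one endpoint of mass at most $e^{-\epsilon_0M}$. Given the tables, replacing a report changes at most two counts of a layer, each by one. Hence that layer's histogram plus either one of its two noise vectors is $(\epsilon/\lambda,\delta/\lambda)$-private.

Consider $\mathcal S_1$ or $\mathcal S_2$, together with $\mathcal R$. The server's input is uniform. Every message it receives from another server is padded with fresh randomness it does not hold. The joint view can thus be simulated from the successive histograms with noise $n'$.

Now consider $\mathcal S_3$ together with $\mathcal R$. The multiplication messages it receives are again uniform. Of the two vectors it receives in $\Pi_{\mathsf{Count}}$, the first is uniform. Their sum is an independent, uniformly ordered list of the real and dummy labels. This joint view can thus be simulated from the successive histograms with noise $n$.

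In both cases, adaptive composition over the $\lambda$ layers gives $(\epsilon,\delta)$-privacy. □
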